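# SOAP Beyond Poisson: Exact Response Times of Age-Based Scheduling under Batch Markovian Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SOAP policy ranks each job by its static descriptor and its age, then serves the job of least rank. Scully, Harchol-Balter, and Scheller-Wolf found the response time transform of these policies for Poisson arrivals of i.i.d. jobs. We extend their theorem to any stable batch Markovian arrival process with finitely many phases. Sizes and descriptors may be correlated with each other and with arrival times. We assume first-come, first-served tiebreaking, and ranks that are piecewise monotonic in age and attain their maximum on compact age intervals. The transform is explicit in terms of the unique bounded solution of one linear Volterra equation, for which iteration converges at a factorial rate. Under second moment conditions, we also obtain the mean and show that, in heavy traffic, replacing Poisson arrivals by Markovian ones multiplies the mean response time of all these policies by the same factor.

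## 1 Introduction

Response time analysis in the M/G/1 queue long proceeded one scheduling policy at a time. The SOAP theorem [1, Theorems 5.4 and 5.5] replaced many of those analyses with one formula. It covers first-come, first-served (FCFS), class-based priority, shortest remaining processing time (SRPT), and foreground-background (FB). It also covers policies under which a job's priority both rises and falls, such as the Gittins index policy.

The theorem requires *Poisson arrivals of independent jobs*. For correlated arrivals, exact results exist only for particular policies. To our knowledge, no response time transform is known in any of the following settings.

- The Gittins policy with a nonmonotonic rank function, when interarrival times are Erlang.
- SRPT with preemption only at checkpoints, when the arrival rate switches between high and low.
- Shortest expected remaining processing time (SERPT), when large jobs tend to arrive close together.

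We give one analysis for settings like these.

### 1.1 Contributions

Our results hold for finite-phase batch Markovian arrivals with load below 1, and for every SOAP policy with FCFS tiebreaking that meets two regularity conditions (Section 2).

- We derive the **exact Laplace-Stieltjes transform** of response time (Theorem 4.3). Job sizes need only a finite mean. The result extends to vacations and setup times (Appendix B).
- When the work in a batch has a finite second moment, we derive the **exact mean** (Theorem 4.4). It is a scalar expression plus a correction with a simple bound.
- Under a slightly stronger moment condition, we prove a **heavy-traffic law** that holds uniformly over these policies (Proposition 5.2).

There are two technical challenges. First, the work that a job finds on arrival is *correlated with the arrivals that follow it*. Waiting time and residence time are therefore dependent. We treat them together with a single martingale.

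Second, the stationary work ahead of a job depends on *when other jobs regain priority*. Under Poisson arrivals, only the rate of these "recyclings" matters, so [1] can leave their timing undetermined. We need the arrival phase at each recycling. The key idea is to treat a recycling as the completion of a shorter tagged job whose worst rank is *strictly larger*. This gives a triangular equation over ranks, which we solve even when the ranks form a continuum.

### 1.2 Related Work

The closest work is [1]. From it we take rank functions, the distinction between original and recycled work, and the Pessimism Principle, which says that a job's delay is governed by its worst future rank. Later exact analyses in this line keep Poisson arrivals. They include Scully's thesis [2], van Vreumingen's extension to setup times (see [3, Section 2.1]), and work on preemption overhead [4].

Hong and Scully [3] note that renewal arrivals appear to lie beyond SOAP. They instead bound the suboptimality of the Gittins policy's mean, and they compare SRPT in the heavy-traffic GI/G/1 and M/G/1. Proposition 5.2 is a comparison of that kind for a whole class of policies.

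Under Markovian arrivals, transforms are known for:

- preemptive priority, by Takine and Hasegawa [5];
- nonpreemptive priority, by Takine [6];
- SRPT, by Pechinkin [7]; and
- generalized FB, by D'Apice, Cristofano, and Pechinkin [8].

Each of these has a rank function that is monotonic in age.

Several of our tools are standard. The arrival model follows [9, 10]. The busy period matrix and the matrix Pollaczek–Khinchine formula go back to [5, 11]. Our martingale is in the spirit of [12]. Applying rate conservation with recyclings as jumps follows [13]. What is new is the rank equation of Section 4.2 and the results it yields for general rank functions.

## 2 System Model and SOAP Policies

One server works at unit speed and may preempt or share without loss. We write $e_i$ for a unit row vector, $\mathbf 1$ for a column of ones, and $I$ for an identity matrix.

### 2.1 Arrivals

A job has a descriptor $d$ in a Borel space and a size $x>0$. A *batch* is a finite nonempty list $z=((d_1,x_1),\dots,(d_{n(z)},x_{n(z)}))$. Its total size is $|z|$.

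Arrivals are driven by a right-continuous *phase* $\varphi(t)\in\{1,\dots,m\}$. In phase $i$:

- the phase moves to $j\ne i$ with no arrival at rate $C_{ij}$;
- a batch in $dz$ arrives and the phase moves to $j$, possibly equal to $i$, at rate $D_{ij}(dz)$.

The diagonal of $C$ makes $G=C+\int D(dz)$ a generator. We assume $G$ is irreducible, with stationary vector $\pi$ and least stationary probability $\pi_{\min}$.

Let $\Lambda(dz)=\pi D(dz)\mathbf 1$ and $\hat D=dD/d\Lambda$, so that $\pi\hat D(z)\mathbf 1=1$. We assume
$$0<\lambda=\int n(z)\,\Lambda(dz)<\infty,\qquad \rho=\int|z|\,\Lambda(dz)<1.$$
It is standard that a work-conserving system then regenerates, with finite mean cycle length, at returns to the empty state in a fixed phase. All stationary quantities are long-run averages.

The M/G/1 is the case of one phase and single arrivals. The model also includes phase-type renewal arrivals, Markov-modulated arrivals, and sizes that depend on the phase.

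### 2.2 Rank Functions

Ranks lie in $\mathcal R=\mathbb R^l$ with the lexicographic order $\prec$. A job with descriptor $d$ and age $a$, meaning attained service, has rank $r(d,a)$. We assume $r$ is Borel and that for each $d$:

- **(R1)** every bounded interval of ages splits into finitely many intervals on which $r(d,\cdot)$ is monotonic;
- **(R2)** $r(d,\cdot)$ attains its maximum on every compact interval.

Condition (R1) is also assumed in [1]. For real ranks, (R2) follows from upper semicontinuity. In [1], a rank takes its higher value at an upward jump, and (R2) asks the same where an increasing piece ends in a downward jump. Without such a convention, jobs sharing the server could be recycled simultaneously, whereas [1] relies on their being recycled one at a time. Suprema and first passage ages defined from $r$ are universally measurable, and we do not comment further on measurability.

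Number the jobs in order of arrival, using list order within a batch. The *key* of job $j$ is the pair (its rank, $j$), ordered lexicographically. This encodes FCFS tiebreaking.

Let $L$ be a downward closed set of keys. The *$L$-work* of job $j$, with descriptor $d$, size $x$, and age $a$, is
$$\min\bigl\{x,\ \inf\{b\ge a:(r(d,b),j)\notin L\}\bigr\}-a .$$
A job is *in service* at time $t$ if its age at every later time exceeds its age at $t$. It *reaches* age $b$ when it first has that age. It *leaves* age $b$ when it is in service with that age.

The SOAP schedule is work-conserving and obeys the following rule for every such $L$.

> **(P)** Whenever some job has positive $L$-work, every job in service has positive $L$-work.

This expresses "serve the least rank" in a form that allows processor sharing. Appendix A constructs the schedule. We often use one consequence of (P): while some job has positive $L$-work, a job with zero $L$-work does not age.

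Let $T_{z,k}$ be the stationary response time of job $k$ of batch $z$. Statements about it hold for $\Lambda$-almost every $z$. The overall response time $T$ is obtained by summing over $k$ and averaging against $\Lambda/\lambda$.

## 3 How to Handle the Arrival Phase

### 3.1 Conventions

A *cut* is a downward closed set $A$ of ranks. Examples are $[\prec R]$ and $[\preceq R]$, the ranks below $R$ and at most $R$. The *$A$-work* of a job is its $L$-work when $L$ consists of all keys with rank in $A$.

Let $x_A(z)$ be the total $A$-work of batch $z$ on arrival, and let $\rho_A=\int x_A\,d\Lambda$. Let $W_A$ be the total $A$-work in the system. Its stationary law is the row vector measure
$$\mu_A(dw)_i=\mathbf P(W_A\in dw,\ \varphi=i).$$

By (R1), the ages $a<x$ at which a job's rank lies in $A$ form finitely many maximal intervals. Such an interval is *recycled* if it has positive length and does not contain age 0. Let $\mathrm{Rec}_A(z)$ list the recycled intervals of a batch as triples $(k,b,y)$, giving the job, the left endpoint, and the length. The *peak* of such an interval is
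$$R_{k,b}=\max_{0\le a\le b}r(d_k,a).$$
Because the interval does not contain 0, **its peak lies outside $A$**.

A *subgenerator* is a square matrix with nonnegative off-diagonal entries and nonpositive row sums. For a vector or matrix measure $\mu$ and a subgenerator $M$, put
$$\tilde\mu(M)=\int\mu(dw)\otimes e^{wM}.$$
For a scalar $M=-\theta$, this is the usual transform. We write $\bar\mu$ for the total mass.

If $\mu$ is a row vector and $M$ is $m\times m$, then $\tilde\mu(M)$ is a *block row* $B=[B_1\cdots B_m]$ of $m\times m$ matrices. For block rows, define
$$\|B\|=\sum_i\|B_i\|_\infty,\qquad \langle z,B\rangle=\sum_i e_i\hat D(z)B_i ,$$
where $\|\cdot\|_\infty$ is the maximum absolute row sum. Since $\pi\hat D(z)\mathbf 1=1$,
$$\|\langle z,B\rangle\|_1\le\|B\|/\pi_{\min}.\tag{1}$$

### 3.2 Busy Period Matrices

For $s\ge0$, let $Q_A(s)$ be the solution of
$$Q=C-sI+\int D(dz)\,e^{x_A(z)Q}\tag{2}$$
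obtained by iterating from $C-sI$. Write $Q_A=Q_A(0)$.

The matrix exponential is entrywise monotonic on subgenerators. By induction, the iterates are subgenerators that increase at each step and increase continuously as $s$ decreases. So the limit exists and solves (2), and $Q_A(s)\uparrow Q_A$ as $s\downarrow0$.

For a vector or matrix measure $\nu$, define its *excess* by
$$(\mathcal E_A\nu)(dw)=dw\int_{y>w}\nu(dy)\,e^{(y-w)Q_A}.$$
This plays the role of the equilibrium distribution in [1]. If $Y=\mathcal E_A\nu$, direct integration gives
$$\tilde Y(-\theta)(\theta I+Q_A)=\int\nu(dy)\bigl(e^{yQ_A}-e^{-\theta y}I\bigr).\tag{3}$$
Let $\Gamma_A$ be the excess of the image of $D$ under $z\mapsto x_A(z)$. By (2) and (3),
$$F_A(\theta):=\theta I+C+\int D(dz)\,e^{-\theta x_A(z)}=\bigl(I-\tilde\Gamma_A(-\theta)\bigr)(\theta I+Q_A).\tag{4}$$

Finally, let $q=\max_i|C_{ii}|$ and $\underline Q=C+\int e^{-q|z|}D(dz)$. Let $\gamma$ be the least entry of $e^{\underline Q/q}$. It is positive because $\underline Q$ is irreducible, and it does not depend on the policy.

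**Lemma 3.1.** *For every cut $A$, the matrix $Q_A$ is an irreducible generator. If $g_A$ is its stationary vector, then*
$$\pi(I-\bar\Gamma_A)=(1-\rho_A)g_A,\qquad \Bigl\|\sum_{n\ge0}\bar\Gamma_A^{\,n}\Bigr\|_\infty\le\frac1{\gamma(1-\rho_A)}.$$

*Proof.* Entrywise, $Q_A\ge C\ge-qI$, so $e^{xQ_A}\ge e^{-qx}I$. Then (2) gives $Q_A\ge\underline Q$, so $Q_A$ is irreducible.

Let $v=\pi(I-\bar\Gamma_A)$. Setting $\theta=0$ in (4) gives $vQ_A=\pi G=0$. Also $v\mathbf 1\ge1-\rho_A>0$, because $e^{wQ_A}$ is substochastic. So $Q_A$ is a singular irreducible subgenerator, and hence a generator. It follows that $v\mathbf 1=1-\rho_A$ and $v=(1-\rho_A)g_A$.

Iterating this identity gives $(1-\rho_A)g_A\sum_{n<n_0}\bar\Gamma_A^{\,n}\le\pi$ for all $n_0$. Every entry of $g_A=g_Ae^{Q_A/q}$ is at least $\gamma$. Multiplying by $\mathbf 1$ proves the bound. ∎

### 3.3 The Pessimism Principle with Phases

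We must follow a tagged job both to its completion and to its recyclings.

**Definition 3.2.** Tag job $k$ of batch $z$, and let $d=d_k$. A *window* $\mathcal I$ is one of the following.

- The interval $[0,x)$, where $0<x\le x_k$. Then $T_{\mathcal I}$ is the time from the job's arrival until it reaches $x$.
- The interval $[0,b]$, where $b$ is the left endpoint of one of the job's recycled intervals for some cut. Then $T_{\mathcal I}$ is the time until it leaves $b$.

The cuts relevant to older and newer jobs are, respectively,
$$O=\{R:R\preceq r(d,a')\text{ for some }a'\in\mathcal I\},$$
$$N(a)=\{R:R\prec r(d,a')\text{ for some }a'\in\mathcal I,\ a'\ge a\},\qquad N=N(0).$$
Let $u$ be the $O$-work of the jobs listed before $k$ in $z$ plus the $N$-work of those listed after $k$.

Let $\Phi_s(a,a')$ solve $\partial_{a'}\Phi_s=\Phi_sQ_{N(a')}(s)$ with $\Phi_s(a,a)=I$. These matrices are substochastic and satisfy $\partial_a\Phi_s=-Q_{N(a)}(s)\Phi_s$ almost everywhere. Put
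$$P_{z,k,\mathcal I}(s)=e^{uQ_N(s)}\,\Phi_s(0,\sup\mathcal I).$$

**Lemma 3.3.** *With time measured from the tagged job's arrival,*
$$\mathbf E\bigl[e^{-sT_{\mathcal I}}e_{\varphi(T_{\mathcal I})}\bigr]=\bigl\langle z,\tilde\mu_O(Q_N(s))\bigr\rangle P_{z,k,\mathcal I}(s).$$

*Proof.* Call the tagged job $J$. First let $\mathcal I=[0,x)$ and write $\tau=T_{\mathcal I}$. Let $a(t)$ be the age of $J$. Let $L_a$ be the set of keys that are at most some key of $J$ on $[a,x)$. Let $U(t)$ be the total $L_{a(t)}$-work of the other jobs.

Then $U(0)=W+u$, where $W$ is the $O$-work of earlier batches. A later batch $z'$ raises $U$ by $x_{N(a(t))}(z')$.

*Step 1: motion between arrivals.* Let $t_0<\tau$ be an arrival time, and consider times before both $\tau$ and the next arrival. Put $L=L_{a(t_0)}$. Let $U_0(t)\ge U(t)$ be the $L$-work of the other jobs.

Job $J$ has positive $L$-work throughout. By (P), other jobs are served only until their $L$-work runs out. So $U_0$ is nonincreasing, and $U_0(t)-a(t)$ decreases at unit rate.

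We claim that $L_{a(t)}=L$ whenever $U_0(t)>0$. Otherwise, the largest key $\kappa$ of $J$ on $[a(t_0),a(t)]$, which exists by (R2), exceeds all its keys on $[a(t),x)$. Then $L$ is the set of keys at most $\kappa$, and $J$ leaves an age with key $\kappa$ during $[t_0,t)$. At that moment $J$ has zero $(L\setminus\{\kappa\})$-work and another job has a positive amount. This contradicts (P).

Thus, while $U>0$, the cut $N(a(t))$ is constant and $U-a$ decreases at unit rate. Once $U=0$, it stays at 0 and $a$ increases at unit rate.

*Step 2: $U(\tau-)=0$.* Take $t_0$ to be the last arrival time before $\tau$. Suppose another job $j$ keeps $L$-work at least $\delta>0$ until $\tau$. Let $\kappa$ be its largest key on the compact interval running from its age at $t_0$ to $\delta/2$ beyond its age at $\tau$.

Since $\kappa\in L$, job $J$ has a larger key at some age in $[a(t_0),x)$. When $J$ leaves that age, (P) fails for the set of keys at most $\kappa$.

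*Step 3: a martingale.* Define
$$\Psi(t)=\exp\bigl(U(t)Q_{N(a(t))}(s)\bigr)\,\Phi_s(a(t),x),$$
and abbreviate $Q=Q_{N(a(t))}(s)$. By Step 1, between arrivals $\Psi$ is absolutely continuous with $\Psi'=-Q\Psi$. An arriving batch $z'$ multiplies $\Psi$ on the left by $e^{x_{N(a(t))}(z')Q}$. The bounded process $e^{-st}e_{\varphi(t)}\Psi(t)$ therefore has drift
$$e^{-st}e_{\varphi(t)}\Bigl(-sI-Q+C+\int D(dz')\,e^{x_{N(a(t))}(z')Q}\Bigr)\Psi(t),$$
which vanishes by (2).

Step 2 gives $\Psi(\tau-)=I$. Almost surely no arrival or phase change occurs exactly at $\tau$, because ages evolve deterministically between such events and the holding times have densities. Optional stopping gives
$$\mathbf E\bigl[e^{-s\tau}e_{\varphi(\tau)}\mid\text{history up to time }0\bigr]=e_{\varphi(0)}\,e^{(W+u)Q_N(s)}\,\Phi_s(0,x).\tag{5}$$

Batches in $dz$ that move the phase from $i$ to $j$ arrive with intensity $1\{\varphi(t-)=i\}D_{ij}(dz)$. So, given $z$, the triple $(W,\varphi(0-),\varphi(0))$ has law $\mu_O(dw)_i\hat D_{ij}(z)$. Averaging (5) proves the lemma for $[0,x)$.

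*Step 4: closed windows.* Let $(k,b,y)\in\mathrm{Rec}_A(z)$ and $b<x<b+y$. If $a<b$ or $a=0$, some rank on $[a,b]$ lies outside $A$, while all ranks on $(b,x)$ lie in $A$. So the windows $[0,x)$ and $[0,b]$ have the same $O$, the same $N$, and the same $N(a)$ for $a<b$.

As $x\downarrow b$, we have $T_{[0,x)}\downarrow T_{[0,b]}$. Right-continuity of $\varphi$ and bounded convergence finish the proof. ∎

### 3.4 Recyclings

An *$A$-recycling of length $y$* occurs when a job leaves the left endpoint of a recycled interval of length $y$. If it coincides with an arrival, we count the arrival first. The following is a pathwise form of an observation in [1].

**Lemma 3.4.** *Fix a cut $A$. Almost surely, $W_A$ changes only as follows. It decreases at unit rate while positive, it jumps by $x_A(z)$ when batch $z$ arrives, and it jumps from $0$ to $y$ at an $A$-recycling of length $y$. No two $A$-recyclings coincide.*

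*Proof.* As a function of age, a job's $A$-work is discontinuous only at left endpoints of recycled intervals. The unit rate follows from (P). It remains to examine job $j$ at such an endpoint $b$.

*Case 1: the rank at $b$ is outside $A$.* When $j$ leaves $b$, it is in service with zero $A$-work, so $W_A=0$ by (P). Its keys on $[b,b+y)$ are at most its key at $b$. If two jobs left such endpoints together, (P) would fail for the set of keys at most the smaller of their current keys.

*Case 2: the rank at $b$ is in $A$.* Then $b>0$, and the ranks just before $b$ are outside $A$. Let $t$ be the time at which $j$ reaches $b$. As in Step 3 above, almost surely nothing arrives at $t$.

Suppose another job $j'$ has positive $A$-work at $t$. Choose $t'<t$ so that both jobs are present at $t'$ and the rank of $j$ is outside $A$ during $[t',t)$. Choose $\delta>0$ smaller than each job's $A$-work at $t$. Let $\kappa$ and $\kappa'$ be the largest keys of $j$ and $j'$, each taken from the job's age at $t'$ to $\delta$ beyond its age at $t$.

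The rank in $\kappa$ lies outside $A$, so the same is true of the larger of $\kappa$ and $\kappa'$. The job with that larger key therefore leaves an age with that key during $[t',t)$. At that moment (P) fails for the set of keys at most $\min\{\kappa,\kappa'\}$.

So $j$ is the only job with positive $A$-work at $t$. By (P), it is the only job in service, and it leaves $b$ at time $t$. ∎

## 4 Response Time under Markovian Arrivals

Lemma 3.3 reduces response time to the law $\mu_A$. We first express $\mu_A$ through the phases at recyclings. We then determine those phases.

### 4.1 Stationary Work

Let $\nu_A(dy)_i$ be the long-run rate of $A$-recyclings that have length in $dy$ and occur in phase $i$. For a possibly signed vector measure $\nu$ with $\int y\,|\nu|(dy)<\infty$, put $Y=\mathcal E_A\nu$ and
$$\mathcal W_A(\nu,M)=\Bigl[\bigl((1-\rho_A)g_A-\bar Y\bigr)\otimes I+\tilde Y(M)\Bigr]\bigl(I-\tilde\Gamma_A(M)\bigr)^{-1}.\tag{6}$$

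Block $(i,j)$ of $\tilde\Gamma_A(M)$ has norm at most $(\bar\Gamma_A)_{ij}$. By Lemma 3.1, the inverse exists as a Neumann series, and
$$\|\mathcal W_A(\nu,M)-\mathcal W_A(\nu',M)\|\le\frac{2}{\gamma(1-\rho_A)}\int y\,\|\nu-\nu'\|_1(dy).\tag{7}$$

**Lemma 4.1.** *For every cut $A$ and subgenerator $M$, we have $\tilde\mu_A(M)=\mathcal W_A(\nu_A,M)$.*

*Proof.* Drop the subscript $A$, and let $p=\mu(\{0\})$ and $Y=\mathcal E\nu$. The net change of $e^{-\theta W}e_\varphi$ over a regeneration cycle is zero. Its recycling jumps are absolutely summable in expectation, because $\int y\,\nu(dy)\mathbf 1\le\rho$. By Lemma 3.4, for $\operatorname{Re}\theta>0$,
$$\tilde\mu(-\theta)F(\theta)=\theta p+\int\nu(dy)(1-e^{-\theta y}).\tag{8}$$
Define
$$v=pQ+\int\nu(dy)(e^{yQ}-I).\tag{9}$$
By (3), the right side of (8) equals $(p+\tilde Y(-\theta))(\theta I+Q)-v$. Using (4),
$$v(\theta I+Q)^{-1}=p+\tilde Y(-\theta)-\tilde\mu(-\theta)\bigl(I-\tilde\Gamma(-\theta)\bigr).$$

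The left side is rational, vanishes at infinity, and can have poles only where $\operatorname{Re}\theta\ge0$. The right side is bounded on $\operatorname{Re}\theta>0$. So there are no poles, both sides vanish, and $v=0$.

Inverting the transforms gives $\mu=p\delta_0+Y+\mu*\Gamma$. Taking total masses and using Lemma 3.1 gives $p=(1-\rho_A)g_A-\bar Y$. Integrating the same identity against $\otimes\,e^{wM}$ turns convolution into multiplication and yields (6). ∎

### 4.2 The Rank Equation

Let $H$ be a bounded measurable function from ranks to block rows. Define
$$\nu_A[H]=\int\Lambda(dz)\sum_{(k,b,y)\in\mathrm{Rec}_A(z)}\bigl\langle z,H(R_{k,b})\bigr\rangle\,P_{z,k,[0,b]}(0)\;\delta_y .\tag{10}$$
The *rank equation* is
$$H(R)=\mathcal W_{[\preceq R]}\bigl(\nu_{[\preceq R]}[H],\ Q_{[\prec R]}\bigr),\qquad R\in\mathcal R.\tag{11}$$
Its coefficients are determined by $C$, $D$, and $r$ through the formulas above. Its right side is affine in $H$ and uses $H$ only at ranks strictly above $R$.

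Put
$$c=\frac2{\gamma\,\pi_{\min}},\qquad \ell=\log\frac1{1-\rho}.$$

**Lemma 4.2.** *The rank equation has exactly one bounded measurable solution $H$, and $\nu_A=\nu_A[H]$ for every cut $A$. The iterates $H^{(n)}$ of (11), started from $H^{(0)}=0$, satisfy*
$$\sup_R\|H^{(n)}(R)-H(R)\|\le\frac{(c\ell)^n}{n!}.$$

*Proof. Existence.* Set $H(R)=\tilde\mu_{[\preceq R]}(Q_{[\prec R]})$, so that $\|H(R)\|\le1$. For a recycled interval $(k,b,y)$, the window $[0,b]$ has $O=[\preceq R_{k,b}]$ and $N=[\prec R_{k,b}]$. By Lemma 3.3 with $s=0$, the row vector in (10) is the law of the phase at that recycling.

Each recycled interval of each job produces exactly one recycling, within the cycle in which the job arrives. Hence $\nu_A=\nu_A[H]$, and Lemma 4.1 gives (11).

*A dominating measure.* Distribute the load according to the largest rank a job has had so far:
$$\omega(E)=\int\Lambda(dz)\sum_k\int_0^{x_k}1\Bigl\{\max_{a'\le a}r(d_k,a')\in E\Bigr\}\,da .$$
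Then $\omega(A)=\rho_A$ for every cut $A$. Let $\omega'(dR)=\omega(dR)/(1-\rho_{[\prec R]})$.

Among $n+1$ ranks, at most one is strictly largest. By symmetry, $\int\rho_{[\prec R]}^{\,n}\,\omega(dR)\le\rho^{n+1}/(n+1)$. Summing over $n\ge0$ gives $\omega'(\mathcal R)\le\ell$.

*Uniqueness and convergence.* Throughout a recycled interval $(k,b,y)$, the largest rank so far is $R_{k,b}\notin A$. A job's recycled intervals are disjoint. Thus, for any bounded measurable $H'$, inequality (1) gives
$$\int y\,\|\nu_A[H']-\nu_A[H]\|_1(dy)\le\frac1{\pi_{\min}}\int_{R\notin A}\|H'(R)-H(R)\|\,\omega(dR).$$
If $R\notin A$, then $\rho_A\le\rho_{[\prec R]}$. Combining this with (7),
$$\|\mathcal W_A(\nu_A[H'],M)-\mathcal W_A(\nu_A[H],M)\|\le c\int_{R\notin A}\|H'(R)-H(R)\|\,\omega'(dR).\tag{12}$$

Apply (12) repeatedly with $A=[\preceq R]$. After $n$ iterations from $H'$, the error at $R$ is at most
$$c^n\,\omega'^{\otimes n}\{R\prec R_1\prec\dots\prec R_n\}\,\sup\|H'-H\|\ \le\ \frac{(c\ell)^n}{n!}\sup\|H'-H\|,$$
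where the last step uses symmetry again. Taking $H'=0$ gives the rate. Taking $H'$ to be another solution gives uniqueness. ∎

### 4.3 Total Response Time

In this subsection, $O$, $N(a)$, $N$, $u$, and $\Phi_s$ refer to the window $[0,x_k)$.

**Theorem 4.3 (Transform of Response Time).** *Consider finite-phase batch Markovian arrivals with $\rho<1$, and a SOAP policy with FCFS tiebreaking that satisfies (R1) and (R2). Let $H$ be the unique bounded solution of the rank equation. For $s\ge0$,*
$$\mathbf E\bigl[e^{-sT_{z,k}}\bigr]=\Bigl\langle z,\ \mathcal W_O\bigl(\nu_O[H],Q_N(s)\bigr)\Bigr\rangle\;e^{uQ_N(s)}\;\Phi_s(0,x_k)\,\mathbf 1 .$$
*Replacing $H$ by $H^{(n)}$ changes the right side by at most $(c\ell)^{n+1}/\bigl(\pi_{\min}(n+1)!\bigr)$.*

*Proof.* The formula combines Lemmas 3.3, 4.1, and 4.2. For the error, apply (12) a total of $n+1$ times, and then apply (1). ∎

The solution simplifies in three cases.

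- **Ranks nondecreasing in age.** There are no recycled intervals, so $\nu_O=0$.
- **Finitely many peaks.** If the peaks take only $n$ values, we may restrict $\omega'$ to those values in (12). Then $H^{(n)}$ gives the exact transform.
- **One phase.** Here $Q_A=0$ and $H\equiv1$. With single arrivals, $-Q_N(s)=s+\lambda(1-\tilde B(s))$, where $\tilde B$ is the busy period transform for $N$-work. Then (6) is the waiting time transform of [1], and $\Phi_s(0,x_k)$ is the residence time transform. The latter includes a factor $e^{-sx_k}$ for the job's own service. That factor is missing from the displayed Lemma 5.3 in the arXiv version of [1] that we used, although its mean formula accounts for it.

For the mean, we need the deviation matrix $Z=\int_0^\infty(e^{tG}-\mathbf 1\pi)\,dt$. It satisfies $GZ=\mathbf 1\pi-I$, $\pi Z=0$, and $Z\mathbf 1=0$. With $\xi=\max_{i,j}|Z_{ij}|/\pi_j$,
$$\|Zf\|_\infty\le\xi\,\pi f\quad\text{for every column vector }f\ge0.\tag{13}$$
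Let $D_A^{(n)}=\int x_A(z)^nD(dz)$ and $\eta_A=ZD_A^{(1)}\mathbf 1$. Define
$$\sigma_A^2=\pi D_A^{(2)}\mathbf 1+2\pi D_A^{(1)}\eta_A,\qquad S_A=\int\Lambda(dz)\sum_{(k,b,y)\in\mathrm{Rec}_A(z)}y^2 .$$
The number $\sigma_A^2$ is the asymptotic variance rate of arriving $A$-work. Neither quantity involves $H$.

**Theorem 4.4 (Mean Response Time).** *In the setting of Theorem 4.3, suppose $\int|z|^2\Lambda(dz)<\infty$. Then*
$$\mathbf E[T_{z,k}]=\frac{\sigma_O^2+S_O}{2(1-\rho_O)(1-\rho_N)}+\frac{u}{1-\rho_N}+\int_0^{x_k}\frac{da}{1-\rho_{N(a)}}+\Delta,$$
*where $\Delta$ is given by (16) below and $|\Delta|\le4\xi/(1-\rho_N)$. With one phase, $\Delta=0$.*

*Proof. Step 1: work found on arrival.* The row vector $w_A=\int w\,\mu_A(dw)$ is finite. Indeed, $\mu_A=(p\delta_0+Y)*\sum_n\Gamma_A^{*n}$, where $Y$ and $\Gamma_A$ have finite first moments and $\bar\Gamma_A$ has spectral radius below 1. Put
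$$\beta_A=\mu_A(\{0\})+\int y\,\nu_A(dy),\qquad\alpha_A=\beta_A+\pi D_A^{(1)}.$$
By the proof of Lemma 4.1, the nonnegative vector $\beta_A$ has total $1-\rho_A$. So $\alpha_A$ is a probability vector.

Expand (8) to first order in $\theta$. Then multiply it by $\mathbf 1$ and expand to second order. This gives
$$w_AG=\pi-\alpha_A,\qquad w_A\bigl(\mathbf 1-D_A^{(1)}\mathbf 1\bigr)=\tfrac12\bigl(\pi D_A^{(2)}\mathbf 1+S_A\bigr).$$
Multiplying the first equation by $Z$ gives $w_A=\mathbf E[W_A]\pi+\alpha_AZ$. Substituting into the second determines $\mathbf E[W_A]$. The mean $O$-work found by batch $z$ is therefore
$$w_O\hat D(z)\mathbf 1=\frac{\sigma_O^2+S_O}{2(1-\rho_O)}+\frac{\beta_O\eta_O}{1-\rho_O}+\alpha_OZ\hat D(z)\mathbf 1.\tag{14}$$

*Step 2: time to finish.* Let $\bar\Gamma_{A,s}=\int D(dz)\int_0^{x_A(z)}e^{wQ_A(s)}dw$. Equation (2) gives $(I-\bar\Gamma_{A,s})Q_A(s)\mathbf 1=-s\mathbf 1$. So, as $s\downarrow0$,
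$$-\frac{Q_A(s)\mathbf 1}{s}\ \uparrow\ h_A:=(I-\bar\Gamma_A)^{-1}\mathbf 1=\frac{\mathbf 1-Q_A\eta_A}{1-\rho_A}.$$
The last equality follows from $(I-\bar\Gamma_A)Q_A=G$ and $\bar\Gamma_A\mathbf 1=D_A^{(1)}\mathbf 1$.

Condition on $\varphi(0)=j$ and $W+u=U$. By (5), one minus the conditional transform equals
$$-e_j\int_0^Ue^{wQ_N(s)}Q_N(s)\mathbf 1\,dw-e_je^{UQ_N(s)}\int_0^{x_k}\Phi_s(0,a)Q_{N(a)}(s)\mathbf 1\,da .$$
Divide by $s$, let $s\downarrow0$ by monotone convergence, and insert the formula for $h_A$. The conditional mean is
$$\frac U{1-\rho_N}+\int_0^{x_k}\frac{da}{1-\rho_{N(a)}}+e_j\zeta(0)-e_je^{UQ_N}\chi,\tag{15}$$
where
$$\zeta(a)=\frac{\eta_{N(a)}}{1-\rho_{N(a)}},\qquad\chi=\zeta(0)+\int_0^{x_k}\Phi_0(0,a)Q_{N(a)}\zeta(a)\,da.$$
Averaging (15) and using (14) gives the stated formula with
$$\Delta=\frac1{1-\rho_N}\Bigl[\frac{\beta_O\eta_O}{1-\rho_O}+\alpha_OZ\hat D(z)\mathbf 1+\pi\hat D(z)\eta_N\Bigr]-\bigl\langle z,\tilde\mu_O(Q_N)\bigr\rangle e^{uQ_N}\chi .\tag{16}$$
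Lemmas 4.1 and 4.2 determine every term.

*Step 3: the bound.* By (13), each of the three bracketed terms has absolute value at most $\xi$. The row vector multiplying $\chi$ is a probability vector. Integration by parts gives
$$\chi=\Phi_0(0,x_k)\,\zeta(x_k-)-\int_{[0,x_k)}\Phi_0(0,a)\,d\zeta(a).$$
Here $\zeta=Zf$, where $f(a)=D^{(1)}_{N(a)}\mathbf 1/(1-\rho_{N(a)})$ is nonnegative and nonincreasing. Apply (13) to $f(x_k-)$ and to the decrements of $f$. This gives $\|\chi\|_\infty\le\xi\,\pi f(0)\le\xi/(1-\rho_N)$. ∎

## 5 New Analyses under Correlated Arrivals

### 5.1 Case Study: SERPT and the Gittins Index

We revisit the nonmonotonic example of [1]. Jobs arrive singly, and their sizes are 2 and 14 in equal long-run proportions. We now allow the sizes and arrival times to follow any process from Section 2.

At ages $a<2$, the rank is $8-a$ under SERPT and $4-2a$ under Gittins. At later ages it is $14-a$ under both. Let $r_0\in\{8,4\}$ be the initial rank. We name a batch by its size.

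Use the subscript $*$ for any cut under which every job has initial work 2. Such cuts include $[\preceq r_0]$ and $[\prec R]$ for $r_0<R\le12$. Define
$$f(s)=(1-\rho)\Bigl\langle14,\ (g_{\mathcal R}\otimes I)\bigl(I-\tilde\Gamma_{\mathcal R}(Q_*(s))\bigr)^{-1}\Bigr\rangle\,e^{(14-r_0)Q_*(s)}.$$

**Proposition 5.1.** *In this system, $\mathbf E[e^{-sT_{14}}]=e^{-r_0s}f(s)\mathbf 1$, and*
$$\mathbf E[e^{-sT_2}]=e^{-2s}\Bigl[(1-2\lambda)g_*-\frac\lambda2f(0)\int_0^{r_0}(1-e^{-sw})e^{(r_0-w)Q_*}dw\Bigr]\bigl(I-\tilde\Gamma_*(-s)\bigr)^{-1}\hat D(2)\mathbf 1 .$$

*Proof.* For size 14, the cut $O=[\preceq12]$ contains every rank that occurs, so nothing is recycled. The matrix $Q_{N(a)}(s)$ is $Q_*(s)$ until age $14-r_0$ and $G-sI$ afterward.

For size 2, we have $O=[\preceq r_0]$ and $Q_{N(a)}(s)=G-sI$. Each size-14 job has one recycled interval, with left endpoint $14-r_0$, length $r_0$, and peak 12. So (10) gives $\nu_O=\frac\lambda2f(0)\delta_{r_0}$. Now apply Theorem 4.3. ∎

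With one phase, the size-2 means are $2+18\lambda/(1-2\lambda)$ for SERPT and $2+6\lambda/(1-2\lambda)$ for Gittins, matching [1].

### 5.2 One Heavy-Traffic Factor for All Policies

Fix $(C^\circ,D^\circ)$ with load exactly 1. Let $\Lambda^\circ$ be its batch rate measure, $\lambda^\circ$ its job arrival rate, and $\sigma^2$ its value of $\sigma_{\mathcal R}^2$. Let $X$ be the size of a random job.

Consider the systems $(\rho C^\circ,\rho D^\circ)$. Let $T^{\mathrm{Poi}}$ be the response time under the same policy in the M/G/1 with the same job arrival rate and the same law of (descriptor, size). Put
$$\psi=\frac{\sigma^2}{\lambda^\circ\mathbf E[X^2]}.$$

**Proposition 5.2.** *Suppose $\int n(z)|z|^2\Lambda^\circ(dz)<\infty$. For each $\varepsilon>0$ there is a constant $K$ such that*
$$\bigl|\mathbf E[T]-\psi\,\mathbf E[T^{\mathrm{Poi}}]\bigr|\le\varepsilon\,\mathbf E[T^{\mathrm{Poi}}]+K$$
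*for all $\rho\in[1/2,1)$ and all policies of Section 2.2. Consequently, $\mathbf E[T]/\mathbf E[T^{\mathrm{Poi}}]\to\psi$ as $\rho\to1$, uniformly over those policies.*

*Proof.* All constants below are independent of $\rho$ and of the policy. For a random job, let
$$B=\frac1{(1-\rho_O)(1-\rho_N)}.$$
Loads depend only on the arrival rate and the law of a single job, so $B$ has the same law in both systems.

Since $N\subseteq O$, the last three terms of Theorem 4.4 total at most $(|z|+4\xi)\sqrt B$ in absolute value. The constant $\xi$ is bounded for $\rho\ge1/2$. By Cauchy–Schwarz,
$$\mathbf E[T]=\tfrac12\mathbf E\bigl[(\sigma_O^2+S_O)B\bigr]+\mathcal O\bigl(\sqrt{\mathbf E[B]}\bigr).$$

Suppose $1-\rho_A\le\delta$. Then $1-\rho\le\delta$ and $\int(|z|-x_A)\,d\Lambda^\circ\le\delta$. For every $t>0$,
$$S_A\le\int(|z|-x_A)^2\,d\Lambda^\circ\le t\delta+\int_{|z|>t}|z|^2\,d\Lambda^\circ .$$
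So $x_A\to|z|$ in $L^2(\Lambda^\circ)$, and hence $\sigma_A^2+S_A\to\sigma^2$, uniformly as $\delta\to0$.

If instead $1-\rho_O>\delta$, then $B\le\delta^{-2}$, and $\sigma_O^2+S_O$ is bounded. Therefore, for each $\varepsilon'>0$, there is a $K'$ with
$$\bigl|\mathbf E[T]-\tfrac12\sigma^2\,\mathbf E[B]\bigr|\le\varepsilon'\,\mathbf E[B]+K'.$$
The same argument applies to the M/G/1, with $\lambda^\circ\mathbf E[X^2]>0$ in place of $\sigma^2$. Eliminating $\mathbf E[B]$ proves the inequality.

For the limit, recall that SRPT minimizes mean response time. Its M/G/1 mean is at least $(\mathbf E[X]/\rho)\log(1/(1-\rho))$ [14]. So $\mathbf E[T^{\mathrm{Poi}}]\to\infty$ uniformly over policies. ∎

For phase-type renewal arrivals of i.i.d. jobs, $\psi$ is Kingman's factor $(c_a^2+c_s^2)/(1+c_s^2)$, where $c_a$ and $c_s$ are the coefficients of variation of interarrival times and sizes. Whenever $\psi>0$, the limiting ratio between the means of two policies, if it exists, is the same as under Poisson arrivals.

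## 6 Conclusion

Exact SOAP analysis extends to finite-phase batch Markovian arrivals. The additional information needed is the arrival phase at recyclings. It can be computed because every recycling is governed by a strictly larger rank.

We have not covered last-come, first-served tiebreaking, which [1] handles for Poisson arrivals. Under that rule a rank can refer to itself in the rank equation, so our uniqueness proof does not apply. We have also not treated infinitely many phases or multiple servers.

## A Rank Function Details

We construct a schedule satisfying (P). Let $t_0$ be an arrival time, and let the jobs present have ages $a_j$ and sizes $x_j$. A *piece* is a pair $(j,b)$ with $a_j\le b<x_j$. Its *level* is the largest key of job $j$ on $[a_j,b]$. Order the pieces by level, and then by age. Pieces of equal level belong to the same job, so this order is total.

An initial segment of the order contains an initial interval of each job's remaining ages. Call the sum of the lengths of these intervals the segment's length.

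Every $w$ between 0 and the total work is the length of some initial segment. To see this, take the union of the segments of length at most $w$ and the intersection of those of length at least $w$. Their lengths are at most $w$ and at least $w$, respectively. If neither equals $w$, some segment lies strictly between them, which is impossible.

Until the next arrival, let the ages at time $t_0+w$ be the right endpoints given by a segment of length $w$. This schedule is work-conserving and does not depend on future arrivals.

To check (P), suppose that at time $t$ job $j$ has age $a$ and has keys in $L$ on $[a,a+\delta]$, where $0<\delta<x_j-a$. Suppose also that job $j'$ is in service with zero $L$-work. Every piece of $j'$ beyond its current age then has level outside $L$. Such pieces come after $(j,a+\delta)$ in both possible cases.

- If the level of $(j,a)$ is in $L$, so is the level of $(j,a+\delta)$.
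- Otherwise that level is attained at an age $b<a$, and the pieces of $j$ on $[b,a+\delta]$ are consecutive in the order. Everything before them has already been served.

So $j'$ cannot age until $j$ has received $\delta$ more service. This contradicts $j'$ being in service at $t$.

## B Extension to Vacations and Setup Times

Let $V>0$ have finite mean. We consider two models, each using i.i.d. copies of $V$ that are independent of the arrivals. Rule (P) applies while the server is available. Write $Q=Q_{\mathcal R}$ and $g=g_{\mathcal R}$.

**Vacations.** Whenever the server finds the system empty, it leaves for time $V$. Put $p^\circ=0$ and
$$\nu_A^\circ(dy)=(1-\rho)\,g\,\mathbf P(V\in dy)/\mathbf E[V].$$

**Setups.** A batch that finds the system empty starts a setup of length $V$. Let $p^\circ$ be the unique solution of
$$p^\circ\Bigl(C+\int D(dz)\,e^{|z|Q}\,\mathbf E[e^{VQ}]\Bigr)=0,\qquad p^\circ\Bigl(I+\mathbf E[V]\int D(dz)\Bigr)\mathbf 1=1-\rho .$$
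It is unique because the first matrix is an irreducible generator. Put
$$\nu_A^\circ=\int p^\circ D(dz)\,\mathbf E\bigl[\delta_{x_A(z)+V}-\delta_{x_A(z)}\bigr].$$

**Proposition B.1.** *In both models, Theorem 4.3 holds after replacing $\mathcal W_A(\nu,M)$, there and in the rank equation, by*
$$\mathcal W_A(\nu+\nu_A^\circ,M)+p^\circ\otimes\bigl(\mathbf E[e^{VM}]-I\bigr).$$

*Proof.* Count the remaining vacation or setup time as part of every $W_A$ and of $U$. While it runs, both decrease at unit rate and no job ages. The proofs of (5) and Lemma 3.4 are unchanged, apart from the added jumps of $W_A$.

Vacations start when $W_A=0$. They add a measure $\nu^\circ\,\mathbf P(V\in dy)$ to $\nu_A$ in (8), where the rate vector $\nu^\circ$ does not depend on $A$. Setups add the signed measure displayed above, with $p^\circ$ the vector of probabilities that the system is empty in each phase. The algebra in Lemma 4.1 is linear, so it applies in both cases.

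To identify the unknown vectors, take $A=\mathcal R$, for which no job is recycled. That proof shows that (9) vanishes and that $(p+\bar Y)\mathbf 1=1-\rho$. For vacations, $p=0$, so $\nu^\circ\,\mathbf E[e^{VQ}]=\nu^\circ$, and hence $\nu^\circ=(1-\rho)g/\mathbf E[V]$. For setups, the same two identities together with (2) are the stated equations for $p^\circ$.

Finally, a batch must also wait for any setup that it starts. The work ahead of it therefore has law $\mu_A+p^\circ(\mathbf P(V\in\cdot)-\delta_0)$, which accounts for the last term. The added terms do not involve $H$, so the proof of Lemma 4.2 applies with this law in place of $\mu_A$. ∎
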